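# Q-Learning for Reachability in All Countable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang and Bansal (2026) proved that undiscounted *Q-learning* converges to the optimal *reachability* values of a Markov decision process (MDP) that is finite and has no non-terminal *end component*. We remove both hypotheses. If the value assigned to the target grows slowly, for instance like $\log t$, the normalized iterates converge almost surely on *every countable MDP*. A variant outputs stationary policies whose values tend to the optimum at every state, even when no optimal policy exists. The learner needs no parameter of the MDP and stores a constant number of scalars per visited state-action pair. The analysis rests on a new *maximal inequality*: the expected largest overestimate of ordinary Q-learning, over all times and all pairs, is at most the $\ell^2$ norm of its step sizes, whenever that norm is at most $1/2$. The bound involves no horizon and no number of states, and it is tight up to a constant. We also determine exactly the finite MDPs on which the unmodified algorithm converges.

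## 1 Introduction

Q-learning (Watkins and Dayan 1992) is the basic model-free method of reinforcement learning (RL). Its classical convergence proof has two ingredients: the Bellman operator is a contraction, and the sampling noise dies out in each of finitely many table entries.

Formal specifications put both ingredients in doubt. The simplest specification, *reachability*, asks for the largest probability of visiting a target. It has no discount factor, and its Bellman equation may have many solutions. Moreover, a system with a counter, a queue or a stack has infinitely many states. So does a partially observed system, once histories are taken as states.

Chang and Bansal (2026) showed that their algorithm Quasar, which is undiscounted Q-learning with fixed terminal values, converges on finite MDPs without non-terminal end components. In that class the expected termination time is bounded over all policies, and it yields a contraction. They name the extension to arbitrary MDPs as the next step.

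We take that step for infinite as well as finite MDPs. The obstacle is overestimation. An action that merely waits copies the best estimate at its state, so a lucky sample can be remembered forever. In an infinite MDP this happens even without cycles (Section 5), and collapsing end components does not help. In addition, new and noisy table entries never stop appearing.

Our approach bounds the *total* overestimate that a run can create. We place a slightly concave function of the optimal values above the iterates. Concavity leaves a gap at each pair that is proportional to the variance of its samples. The variance then cancels, and an update of size $\alpha$ adds only $O(\alpha^2)$ to the expected total overflow, whatever the MDP. It remains to make a finite total negligible. For this we replace the target value $1$ by a slowly growing *prize* $R_t$ and report $Q_t/R_t$.

We prove the following results.

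1. On every countable MDP, $Q_t/R_t\to Q^*$ almost surely (Theorem 2). A certified version also outputs stationary policies with $V^{\pi_t}(s)\to V^*(s)$ at every state (Theorem 3).
2. On every countable MDP and for every order of updates, the unmodified algorithm satisfies
$$\mathbb E\Big[\sup_{t,s,a}\big(Q_t(s,a)-Q^*(s,a)\big)^+\Big]\le\Big(\mathbb E\sum_t\alpha_t^2\Big)^{1/2}$$
whenever the right side is at most $1/2$ (Theorem 1).
3. On a finite MDP, the unmodified algorithm converges almost surely if and only if every end component has value $0$ or $1$ (Theorem 4).

The first two results extend to concurrent stochastic games (Appendix B). We know of no earlier convergence theorem for undiscounted Q-learning that covers all countable MDPs.

## 2 Preliminaries and Problem Setup

### 2.1 Preliminaries

**Markov decision processes.** An MDP has a countable state set $\mathcal S$, a non-empty countable action set $\mathcal A(s)$ at each state, and a transition kernel $P$. Here "countable" includes finite, and branching may be infinite. Some states are *terminal* and absorbing, and a subset $G$ of these are the *targets*. The initial state $i_0$ is non-terminal, and states unreachable from it are discarded.

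Let $X$ be the set of pairs $x=(s,a)$ with $s$ non-terminal and $a\in\mathcal A(s)$. We write $Pf(x)=\sum_yP(y\mid x)f(y)$. An *end component* is a non-empty set $C\subseteq X$ such that every possible successor of a pair in $C$ has a pair in $C$, and these transitions strongly connect the states of $C$.

**Policies and reachability.** Let $V^\pi(s)$ be the probability that policy $\pi$ reaches $G$ from $s$. Put $V^*=\sup_\pi V^\pi$, the supremum being over all policies, and $Q^*=PV^*$. In an infinite MDP the supremum need not be attained. A *stationary* policy fixes one action per state.

**Reinforcement learning.** Let $(\mathcal F_t)$ be the filtration of the learner's history. At step $t=0,1,\dots$ the learner chooses a pair $x_t=(s_t,a_t)\in X$ and a step size $\alpha_t\in[0,1]$, both $\mathcal F_t$-measurable. It observes an $\mathcal F_{t+1}$-measurable successor $y_t$ with conditional law $P(\cdot\mid x_t)$. This covers episodic exploration as well as direct queries to a simulator. For $i<t$ put
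$$\alpha_t(x)=\alpha_t\mathbf 1\{x_t=x\},\qquad w_{i,t}(x)=\alpha_i(x)\prod_{i<j<t}\big(1-\alpha_j(x)\big).$$
The weights satisfy $\sum_{i<t}w_{i,t}(x)\le1$. If $\sum_t\alpha_t(x)=\infty$, then as $t\to\infty$ each weight tends to $0$ and their sum tends to $1$.

### 2.2 Problem Setup

We ask whether a Q-learning recursion can deliver, on every countable MDP, estimates that tend to $Q^*$ and policies with $V^{\pi_t}(i_0)\to V^*(i_0)$ almost surely. The second property is the *asymptotic guarantee* of Chang and Bansal. Taken alone, it could be met by enumerating finite-horizon policies and testing each by simulation. The question is whether temporal-difference updates of a single table suffice, with no structural assumption.

### 2.3 Related Work

The closest result is Theorem 2 of Chang and Bansal (2026), whose proof follows the weighted-norm method of Tsitsiklis (1994). It is a special case of our Theorem 4(a).

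Several methods treat end components in *finite* MDPs. Le et al. (2024) and Palasamudram et al. (2026) obtain asymptotic guarantees by solving a sequence of increasingly accurate PAC problems. Brázdil et al. (2014) detect end components during delayed Q-learning, using a lower bound on the transition probabilities. Xuan and Wang (2026) give a model-free policy iteration, whose optimality theorem assumes exact improvement steps. Yu and Heidt (2026) treat multichain average-reward MDPs with a known transition graph.

Our prize is a form of the *dampening* of Baldan et al. (2025, 2026): dividing by $R_t$ multiplies the table by factors whose product is zero. They use this device to approximate least fixed points in finite dimension from converging approximations of the operator, such as estimated models. What is new here is the control of single-sample noise in infinitely many coordinates.

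Finite-time bounds for discounted Q-learning depend on the horizon and the size of the table (Wainwright 2019; Li et al. 2021). Theorem 1 is one-sided and depends on neither. Its proof adapts the second-moment argument of Kingman (1962) for queues, and its use of concavity is related to the total-variance argument of Azar, Munos and Kappen (2013).

The certified version borrows two known ideas. Monotone lower confidence values appear in pessimistic Q-learning (Shi et al. 2022; Yan et al. 2022). Recording the action that last raised a value is how Chatterjee, de Alfaro and Henzinger (2012) extract strategies from exact value iteration.

## 3 Algorithm

**Bellman equations.** We use the following standard facts about positive dynamic programming (Puterman 1994, Section 7.2). At non-terminal states,
$$V^*(s)=\sup_aQ^*(s,a),\qquad V^\pi(s)=PV^\pi(s,\pi(s))\quad\text{for stationary }\pi.$$
Moreover, $V^*$ is the least non-negative function $v$ such that
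$$v=1\text{ on }G,\qquad v(s)\ge Pv(s,a)\text{ for all }(s,a)\in X.\tag{1}$$

**The learning algorithm.** A *prize* is an adapted sequence $1\le R_0\le R_1\le\cdots$. At step $t$ the state value $V_t$ equals $R_t$ on $G$ and $0$ on the other terminal states. Entries not mentioned in a step are left unchanged.

> **Algorithm 1: Q-learning with a prize**
>
> Start with $Q_0=c_0=0$ on $X$, with $V_0=0$ on non-terminal states, and with any stationary policy $\pi_0$. For $t=0,1,\dots$:
>
> 1. Choose $x_t=(s_t,a_t)$ and observe $y_t$.
> 2. Set $Q_{t+1}(x_t)=(1-\alpha_t)Q_t(x_t)+\alpha_tV_t(y_t)$.
> 3. Set $c_{t+1}(x_t)=(1-\alpha_t)c_t(x_t)+\alpha_t^2$.
> 4. Update the state value according to the version being run.
>    - *Plain:* set $V_{t+1}(s_t)=\max_aQ_{t+1}(s_t,a)$.
>    - *Certified:* let $B_t=Q_{t+1}(x_t)-R_t\,c_{t+1}(x_t)^{1/6}$. If $B_t>V_t(s_t)$, *raise* $s_t$ by setting $V_{t+1}(s_t)=B_t$ and $\pi_{t+1}(s_t)=a_t$.
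>
> The estimates are $Q_t/R_t$ and $V_t/R_t$.

By induction, $Q_t$ and $V_t$ take values in $[0,R_t]$. The plain version never reads $c_t$ and need not store it. With $R_t\equiv1$ it is the online Quasar recursion, which we call the *unmodified algorithm*.

**Default choices.** The following choices work on every MDP.

- *Exploration.* Fix $\epsilon\in(0,1)$ and start at $i_0$. With probability $\epsilon$ draw the action from a fixed distribution of full support on $\mathcal A(s_t)$, and otherwise use any rule based on the history. Restart at $i_0$ if $y_t$ is terminal. If it is not, restart with probability $\epsilon$ and otherwise continue from $y_t$.
- *Step sizes.* Number the pairs in order of first visit. The $n$-th update of pair number $k$ uses $\alpha=1/(n+k^2)$.
- *Prize.* Take $R_t=\log(t+e)$.

For arbitrary update orders we use the *round prize*, which equals $k$ during round $k$. That round ends after the first step at which every pair visited so far with number at most $k$ has received total step size at least $1$ within the round.

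**Space complexity.** Both versions store a constant number of scalars per visited pair. On a finite MDP this is the $O(|\mathcal S||\mathcal A|)$ space of Quasar.

## 4 Proof of Convergence

With no contraction available, we bound the iterates from each side separately. We first control the noise in all entries at once (Lemma 1). The lower bound then follows from the minimality of $V^*$ (Property 2). The upper bound is the main step (Properties 3 and 4). Proofs not given in this section are in Appendix A.

### 4.1 Step Sizes, Prize and Noise

**Assumption 1 (Robbins–Monro step sizes).** Almost surely, $\sum_t\alpha_t(x)=\infty$ for every $x\in X$, and $\sum_t\alpha_t^2<\infty$.

The second sum runs over all updates. On a finite MDP this is the usual condition on each pair. Section 5 shows that the condition on each pair is too weak for infinite MDPs.

**Assumption 2 (Slow prize).** Almost surely, $\sum_{i<t}w_{i,t}(x)R_i/R_t\to1$ for every $x\in X$.

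For a pair that leads surely to a target, this ratio is exactly $Q_t(x)/R_t$, so the assumption cannot be dropped. Under Assumption 1 a constant prize satisfies it. Unbounded prizes can be chosen without knowledge of the MDP.

**Property 1 (Admissible choices).** *(i) The default choices satisfy both assumptions. (ii) Whenever Assumption 1 holds, the round prize tends to infinity and satisfies Assumption 2.*

Define the normalized noise $\xi_t=(V_t(y_t)-PV_t(x_t))/R_t$. It satisfies $|\xi_t|\le1$ and $\mathbb E[\xi_t\mid\mathcal F_t]=0$. With the convention $R_{-1}=1$, unrolling Line 2 gives
$$Q_t(x)=\sum_{i<t}w_{i,t}(x)\,PV_i(x)+R_{t-1}W_t(x),\qquad W_t(x):=\sum_{i<t}w_{i,t}(x)\frac{R_i}{R_{t-1}}\xi_i.\tag{2}$$

**Lemma 1 (Uniform noise bound).** *Under Assumption 1, almost surely $c_t(x)\to0$ for every $x$, and there is a finite random time $T$ such that*
$$|W_t(x)|\le c_t(x)^{1/6}\qquad\text{for all }t\ge T\text{ and all }x\in X.$$

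The same $T$ serves all pairs, including those first visited after $T$.

### 4.2 The Lower Bound

**Property 2 (No lasting underestimate).** *Under Assumptions 1 and 2, in either version, almost surely $\liminf_tQ_t/R_t\ge Q^*$ and $\liminf_tV_t/R_t\ge V^*$ pointwise.*

The reason is that, by (2) and Fatou's lemma, the lower limit of $V_t/R_t$ satisfies (1).

### 4.3 The Upper Bound under a Concave Envelope

Fix $\delta\in(0,1]$ and let $\psi(z)=(1-\delta)z+\delta z^2$. This is an increasing, convex, $2$-Lipschitz bijection of $[0,1]$, and $0\le z-\psi(z)\le\delta/4$. Define the *envelope*
$$U=\psi^{-1}\circ V^*,\qquad u=\psi^{-1}\circ Q^*.$$
Then $U=V^*$ on terminal states, and
$$u(s,a)\le U(s),\qquad U\le V^*+\delta/4,\qquad u\le Q^*+\delta/4.\tag{3}$$

Let $m(x)=u(x)-PU(x)$, and let $\sigma^2(x)$ be the variance of $U$ under $P(\cdot\mid x)$. Since $Q^*=PV^*$ and $\psi$ is quadratic,
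$$\psi(u(x))=P(\psi\circ U)(x)=\psi(PU(x))+\delta\sigma^2(x).$$
As $\psi$ is increasing and $2$-Lipschitz, it follows that
$$m(x)\ge0,\qquad \delta\sigma^2(x)\le2m(x).\tag{4}$$

We compare the algorithm with an auxiliary table that averages samples of the fixed function $U$ and is cut off at $u$. Set $Z_0=PU$. At step $t$ change only the entry at $x_t$:
$$\widetilde Z_t=(1-\alpha_t)Z_t(x_t)+\alpha_tU(y_t),\qquad \ell_t=\big(\widetilde Z_t-u(x_t)\big)^+,\qquad Z_{t+1}(x_t)=\widetilde Z_t-\ell_t.$$
Thus $0\le Z_t\le u$. We call $\ell_t$ the *overflow*. The next two properties need neither assumption.

**Property 3 (Comparison).** *Let $M_t=\sum_{i<t}R_i\ell_i$. In either version, $Q_t\le R_tZ_t+M_t$ and $V_t\le R_tU+M_t$ for all $t$.*

**Property 4 (Total overflow).** *We have $\mathbb E\sum_t\ell_t\le\delta^{-1}\,\mathbb E\sum_t\alpha_t^2$. Moreover, $\sum_t\ell_t<\infty$ almost surely on the event $\sum_t\alpha_t^2<\infty$.*

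In the proof of Property 4, an update is charged $\alpha_t^2\sigma^2(x_t)/(2m(x_t))$. By (4) this is at most $\alpha_t^2/\delta$, in which the MDP no longer appears.

### 4.4 Convergence

Property 3 and (3) give, for every $t$,
$$\max\Big\{\sup_x\Big(\frac{Q_t(x)}{R_t}-Q^*(x)\Big),\ \sup_s\Big(\frac{V_t(s)}{R_t}-V^*(s)\Big)\Big\}\le\frac\delta4+\sum_{i<t}\frac{R_i}{R_t}\,\ell_i.\tag{5}$$

**Theorem 1 (Maximal inequality).** *Run either version on any countable MDP, with any prize (including $R_t\equiv1$) and any order of updates. If $\mathbb E\sum_t\alpha_t^2\le\eta^2$ with $0<\eta\le\frac12$, then*
$$\mathbb E\Big[\sup_{t\ge0}\,\sup_{x\in X}\big(Q_t(x)/R_t-Q^*(x)\big)^+\Big]\le\eta.$$

*Proof.* By (5) and Property 4, the left side is at most $\delta/4+\eta^2/\delta$. Take $\delta=2\eta$. ∎

**Theorem 2 (Convergence).** *Run either version on any countable MDP. Suppose that Assumptions 1 and 2 hold and that $R_t\to\infty$ almost surely. Then almost surely*
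$$Q_t(x)/R_t\to Q^*(x)\quad\text{and}\quad V_t(s)/R_t\to V^*(s)\qquad\text{for all }x\in X,\ s\in\mathcal S.$$
*The upper bound is uniform: $\sup_x(Q_t(x)/R_t-Q^*(x))^+\to0$.*

*Proof.* For fixed $\delta$, Property 4 gives $\sum_i\ell_i<\infty$. Each ratio $R_i/R_t$ in (5) is at most $1$ and tends to $0$. The sum in (5) therefore tends to $0$ by dominated convergence. Applying this for $\delta=1,\frac12,\frac13,\dots$ shows that the left side of (5) has upper limit at most $0$ almost surely. Property 2 gives the lower bound. ∎

### 4.5 From Values to Policies

Greedy policies are inadequate in this generality. A policy can be greedy for $Q^*$ itself and still wait forever, or walk off to infinity. The certified version avoids both failures.

**Theorem 3 (Asymptotic guarantee).** *Under the hypotheses of Theorem 2, the certified version satisfies, almost surely,*
$$V^{\pi_t}(s)\ge\frac{V_t(s)-R_T}{R_t}\qquad\text{for all }t\text{ and }s,\tag{6}$$
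*where $T$ is the time in Lemma 1. Hence $V^{\pi_t}(s)\to V^*(s)$ for every $s$. On a finite MDP, $\pi_t$ is optimal for all large $t$.*

After time $T$, every raise is justified by values that were recorded earlier. Following these justifications backward in time rules out both waiting and escape. The raises made before $T$ cost at most $R_T$.

### 4.6 The Unmodified Algorithm

With $R_t\equiv1$, Theorem 1 and Property 2 already give a guarantee on every countable MDP. If Assumption 1 holds and $\mathbb E\sum_t\alpha_t^2\le\eta^2\le\frac14$, then
$$\mathbb E\Big[\sup_x\,\limsup_t|Q_t(x)-Q^*(x)|\Big]\le\eta.$$
Multiplying the default step sizes by $\eta/2$ meets these conditions. Exact convergence depends on the structure of the MDP. Call a state *decided* if $V^*(s)\in\{0,1\}$. Terminal states are decided.

**Theorem 4.** *Consider the unmodified algorithm.*

*(a) Let the MDP be countable with finite action sets. Suppose that every stationary policy, from every state, almost surely reaches a decided state. Under Assumption 1, $Q_t\to Q^*$ pointwise almost surely.*

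*(b) Let the MDP be finite. Use the default exploration, and give each pair any deterministic Robbins–Monro schedule indexed by its visit count. Then $Q_t\to Q^*$ almost surely if and only if all states of all end components are decided.*

Part (a) allows infinite expected termination times, for which a hitting-time weight does not exist.

## 5 Examples and Sharpness

### 5.1 An Acyclic MDP on Which the Unmodified Algorithm Fails

Take states $f_k,b_k$ for $k\ge1$, with $i_0=f_1$. At $f_k$, action *on* leads to $f_{k+1}$ and action *off* leads to $b_k$. The only action at $b_{k+1}$ leads to $b_k$. The only action at $b_1$ leads to a target or to a non-target sink, each with probability $\frac12$. There is no end component, and $Q^*\equiv\frac12$.

Use the default step sizes and begin with ten updates at $b_1$. With probability $2^{-10}$ all ten succeed, and then $Q(b_1)=10/11>0.9$. On this event, proceed in stages, where stage $k$ starts with $Q(b_k)>0.9$.

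In stage $k$, update $b_{k+1}$, then $(f_{k+1},\textit{off})$, then $(f_k,\textit{on}),\dots,(f_1,\textit{on})$, each until its entry exceeds $0.9$. This takes finitely many steps, because each entry is averaging a fixed number above $0.9$. Finish the stage by updating once every pair at a state of index at most $k$. This leaves $Q(b_{k+1})>0.9$.

Assumption 1 holds, yet $Q_t(f_1,\textit{on})>0.9$ infinitely often. So on infinite MDPs, the absence of end components does not ensure convergence under Assumption 1. With the round prize, Theorem 2 applies to every update order that satisfies this assumption.

### 5.2 The $\ell^2$ Norm Is the Right Measure

Theorem 1 is tight up to a factor of $4$. Take a single pair that leads to a target or a sink with equal probability. Bring $\mathbb EQ$ close to $\frac12$ by steps with negligible sum of squares, then make one step of size close to $\eta$. That step succeeds with probability $\frac12$, so the expected overestimate is at least $\eta/4-o(1)$.

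Large overestimates also arise when every step is small.

**Lemma 2.** *For every $\alpha\in(0,1)$ there is an MDP with one non-terminal state, two actions and $Q^*\equiv\frac12$, with the following property. If the unmodified algorithm alternates between the actions with constant step size $\alpha$, then $\mathbb EQ_t(x)>\frac34$ for some pair $x$ and some deterministic $t\le144/\alpha^2$.*

By Theorem 1, this cannot happen on any MDP when $t\le1/(16\alpha^2)$.

It follows that the exponent $2$ in Assumption 1 cannot be raised. Give a root state one action for each $j\ge1$, leading to a copy of the MDP of Lemma 2 with $\alpha=2^{-j}$. The root has value $\frac12$. Run the plain version with the round prize, and organize round $j$ as follows.

1. If $j\ge2$, perform the run of Lemma 2 on copy $j$, which is so far untouched. With conditional probability at least $\frac38$, its value then exceeds $0.6R_t$. In that case update root action $j$ until its entry does too.
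2. Cycle through the first $j$ root actions and the pairs of the first $j$ copies, beginning with root action $j$, until the round ends.

Use default step sizes outside the runs of Lemma 2. The prize is constant during part 1, since pair number $1$ is not updated there.

Every pair satisfies the Robbins–Monro conditions. Assumption 2 holds too, as the proof of Property 1(ii) uses only $\sum_t\alpha_t(x)=\infty$. For every $p>2$ we have $\sum_t\alpha_t^p<\infty$, because run $j$ contributes at most $144\cdot2^{-j(p-2)}$. Nevertheless, almost surely $V_t/R_t>0.6$ at the root infinitely often.

## 6 Conclusion

The overestimate of Q-learning for reachability is bounded in terms of its step sizes alone. A slowly growing prize removes it, and this gives almost sure convergence of values and of policy performance on every countable MDP. We have not obtained convergence rates or analysed the backward-replay variant of Chang and Bansal. Both are natural next questions.

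## A Omitted Proofs

We use the theorem of Robbins and Siegmund (1971) in the following form. Let $L_t,\beta_t,\zeta_t$ be non-negative and adapted, with $\mathbb E[L_{t+1}\mid\mathcal F_t]\le L_t+\beta_t-\zeta_t$. Then, almost surely on the event $\sum_t\beta_t<\infty$, the sequence $L_t$ has a finite limit and $\sum_t\zeta_t<\infty$.

**Proof of Property 1.** (i) We have $\sum_t\alpha_t^2\le\sum_k\sum_{n\ge1}(n+k^2)^{-2}\le\sum_kk^{-2}<\infty$.

Fix a pair $x$ and a path to it from $i_0$. After any history, the learner restarts and follows this path with probability bounded below by a positive constant. Apply the strong law for bounded martingale differences to consecutive blocks of steps of a suitable fixed length. It shows that the number $n$ of updates of $x$ before time $t$ satisfies $\liminf_t n/t>0$. In particular, $\sum_t\alpha_t(x)=\infty$.

If $x$ has number $k$, the products in the weights telescope, and each of its $n$ updates has weight $1/(n+k^2)$. The prize at its $j$-th update is at least $\log j$. Hence
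$$R_t\ge\sum_{i<t}w_{i,t}(x)R_i\ge\frac{\log n!}{n+k^2}=(1-o(1))\log t.$$

(ii) Each round waits for finitely many pairs, each with $\sum_t\alpha_t(x)=\infty$. So every round ends, and $R_t\to\infty$. Fix $x$ and let $g_t=R_t-\sum_{i<t}w_{i,t}(x)R_i\ge0$. Then
$$g_{t+1}=(1-\alpha_t(x))g_t+R_{t+1}-R_t.$$
Within a round, $g_t$ does not increase. Every sufficiently late round gives $x$ total step size at least $1$, so it takes a starting value $g$ to at most $g/e+1$. Thus $g_t$ is bounded and $g_t/R_t\to0$. ∎

**Proof of Lemma 1.** Since $c_t(x)=\sum_{i<t}w_{i,t}(x)\alpha_i$ and $\alpha_i\to0$, we have $c_t(x)\to0$.

Fix $x$, omit it from the notation, and write $\alpha=\alpha_t(x)$. By (2),
$$W_{t+1}=Y+\alpha\xi_t,\qquad Y:=(1-\alpha)\frac{R_{t-1}}{R_t}W_t.$$
Here $Y$ is $\mathcal F_t$-measurable and $|Y|\le(1-\alpha)|W_t|\le1$. A convex function on $[-1,1]$ lies below its chord, and $\xi_t$ has conditional mean zero. Therefore
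$$\mathbb E[W_{t+1}^6\mid\mathcal F_t]\le\frac{(Y+\alpha)^6+(Y-\alpha)^6}{2}=Y^6+15Y^4\alpha^2+15Y^2\alpha^4+\alpha^6.$$
The AM–GM inequality gives $15Y^4\alpha\le\frac12Y^6+\frac12Y^6+500\alpha^3$. Hence
$$\mathbb E[W_{t+1}^6\mid\mathcal F_t]\le(1+\alpha)Y^6+516\alpha^4\le(1-\alpha)^2W_t^6+516\alpha^4.$$

Let $L_t=W_t^6/c_t$. If $c_t=0$, then $x$ has received no positive step, so $W_t=0$, and we set $L_t=0$. The variable $c_{t+1}$ is $\mathcal F_t$-measurable and is at least $\max\{(1-\alpha)c_t,\alpha^2\}$. Consequently
$$\mathbb E[L_{t+1}(x)\mid\mathcal F_t]\le(1-\alpha_t(x))L_t(x)+516\,\alpha_t(x)^2.\tag{7}$$
By the Robbins–Siegmund theorem, $L_t(x)$ converges and $\sum_t\alpha_t(x)L_t(x)<\infty$. Since $\sum_t\alpha_t(x)=\infty$, the limit is $0$.

To make this uniform in $x$, fix an integer $K$ and define the stopping times
$$\kappa=\inf\Big\{t:\sum_{i\le t}\alpha_i^2>K\Big\},\qquad\rho_x=\inf\{t:L_t(x)>1\}.$$
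Stop (7) at $\rho_x\wedge\kappa\wedge n$, use $L_0=0$, and let $n\to\infty$. This gives
$$\Pr(\rho_x<\infty,\ \kappa=\infty)\le516\,\mathbb E\sum_{t<\kappa}\alpha_t(x)^2.$$
The right sides sum over $x$ to at most $516K$. By the Borel–Cantelli lemma, on $\{\kappa=\infty\}$ only finitely many pairs ever have $L_t(x)>1$. Each does so at finitely many times, because $L_t(x)\to0$. Finally, by Assumption 1, almost surely $\kappa=\infty$ for some $K$. ∎

**Proof of Property 2.** Let $q=\liminf_tQ_t/R_t$ and $v=\liminf_tV_t/R_t$. By (2) and Lemma 1,
$$\frac{Q_t(x)}{R_t}=\sum_{i<t}\frac{w_{i,t}(x)R_i}{R_t}\;P\Big(\frac{V_i}{R_i}\Big)(x)+o(1).$$
The coefficients are non-negative, each tends to $0$, and their sum tends to $1$ by Assumption 2. With Fatou's lemma this yields
$$q(x)\ge\liminf_iP(V_i/R_i)(x)\ge Pv(x).$$

In both versions, for all $t$ and $x=(s,a)$,
$$V_t(s)\ge Q_t(x)-R_t\,c_t(x)^{1/6}.\tag{8}$$
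This is immediate for the plain version. In the certified version it holds initially and after each update of $x$. It persists between such updates because $V_t(s)$ and $R_t$ do not decrease.

Since $c_t(x)\to0$, inequality (8) gives $v(s)\ge q(s,a)\ge Pv(s,a)$. Also $v\ge0$, and $v=1$ on $G$. By (1), $v\ge V^*$, and hence $q\ge PV^*=Q^*$. ∎

**Proof of Property 3.** Both inequalities hold at $t=0$. If they hold at $t$, then
$$Q_{t+1}(x_t)\le R_t\widetilde Z_t+M_t=R_tZ_{t+1}(x_t)+M_{t+1}\le R_{t+1}Z_{t+1}(x_t)+M_{t+1}.$$
At other pairs the bound persists, because $Z_t\ge0$ and $R_t,M_t$ do not decrease.

At a non-terminal state, both versions satisfy
$$V_{t+1}(s)\le\max\Big\{V_t(s),\ \sup_aQ_{t+1}(s,a)\Big\}.$$
Since $Z_{t+1}(s,a)\le u(s,a)\le U(s)$, this is at most $R_{t+1}U(s)+M_{t+1}$. At terminal states, $V_{t+1}=R_{t+1}U$. ∎

**Proof of Property 4.** Let $D_t=Z_t-PU$ and
$$\Phi_t=\sum_{x:\,m(x)>0}\frac{D_t(x)^2}{2m(x)}.$$
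At most $t$ terms are non-zero, and $\Phi_0=0$. If $m(x)=0$, then $\sigma^2(x)=0$ by (4). Almost surely such an entry stays at $PU(x)=u(x)$ and produces no overflow.

Suppose that $x=x_t$ has $m(x)>0$, and let $\widetilde D=\widetilde Z_t-PU(x)$. If $\ell_t=0$, then $D_{t+1}(x)=\widetilde D$. If $\ell_t>0$, then $D_{t+1}(x)=m(x)$ and $\widetilde D=m(x)+\ell_t$. In both cases
$$D_{t+1}(x)^2+2m(x)\ell_t\le\widetilde D^2.$$
Moreover $\widetilde D=(1-\alpha_t)D_t(x)+\alpha_t\big(U(y_t)-PU(x)\big)$, so
$$\mathbb E[\widetilde D^2\mid\mathcal F_t]=(1-\alpha_t)^2D_t(x)^2+\alpha_t^2\sigma^2(x).$$
Divide by $2m(x)$ and use (4). Whichever pair is updated, we obtain
$$\mathbb E[\Phi_{t+1}+\ell_t\mid\mathcal F_t]\le\Phi_t+\alpha_t^2/\delta.$$
Taking expectations and summing proves the first claim. The second follows from the Robbins–Siegmund theorem applied to $\Phi_t+\sum_{i<t}\ell_i$. ∎

**Proof of Theorem 3.** In the certified version, $V_t$ is pointwise non-negative and non-decreasing in $t$. So (2) and Lemma 1 give, for all $\tau\ge T$ and all $x$,
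$$Q_{\tau+1}(x)-R_\tau\,c_{\tau+1}(x)^{1/6}\le\sum_{i\le\tau}w_{i,\tau+1}(x)\,PV_i(x)\le PV_\tau(x).\tag{9}$$

Fix $t$ and let $\Delta=V_t-R_tV^{\pi_t}$. This function can be positive only at the finitely many states raised before time $t$. Suppose that its maximum exceeds $R_T$. Among the maximizers, choose the state $s$ whose last raise before time $t$ is earliest. Let that raise occur at step $\tau$, so that $x_\tau=(s,\pi_t(s))$.

We have $R_T<V_t(s)=B_\tau\le R_\tau$, so $\tau>T$. By (9) and the Bellman equation of $\pi_t$,
$$\Delta(s)\le P\big(V_\tau-R_tV^{\pi_t}\big)(x_\tau).$$
Hence some successor $y$ of $x_\tau$ satisfies
$$\Delta(s)\le V_\tau(y)-R_tV^{\pi_t}(y)\le\Delta(y)\le\Delta(s).$$
Thus $y$ is a maximizer and $V_\tau(y)=V_t(y)$. Raises are strict, so the last raise of $y$ came before step $\tau$. This contradicts the choice of $s$ and proves (6).

By Theorem 2 the right side of (6) tends to $V^*(s)$, and $V^{\pi_t}\le V^*$ always holds. A finite MDP has finitely many stationary policies, so there the convergence forces equality for large $t$. ∎

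**Proof of Theorem 4.** (a) Property 2 gives the lower bound. Let $\bar q=\limsup_tQ_t$ and $\bar v=\limsup_tV_t$.

All successors of a state of value $0$ have value $0$, so $V_t$ stays $0$ at such states. Since $V_t\le1$ everywhere, $\bar v\le V^*$ on decided states.

By (2), Lemma 1 and the reverse Fatou lemma, $\bar q\le P\bar v$. Action sets are finite, so there is a stationary policy $\pi$ with $\bar v(s)=\bar q(s,\pi(s))$ at non-terminal states. Then $\Delta=\bar v-V^*$ satisfies $\Delta(s)\le P\Delta(s,\pi(s))$. For a fixed run of the algorithm, $\Delta$ is therefore a bounded submartingale along the Markov chain of $\pi$. Stopping at the first decided state gives $\Delta\le0$. Hence $\bar q\le PV^*=Q^*$.

(b) Assumption 1 holds, because every pair is visited infinitely often, as in Property 1(i). Under a stationary policy, the chain almost surely enters a terminal state or a recurrent class of non-terminal states. Such a class gives an end component. Sufficiency therefore follows from (a).

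Conversely, let $C$ be an end component containing an undecided state. If a state minimizes $V^*$ on $C$, so do all its successors under its pairs in $C$, since $V^*(s)\ge PV^*(s,a)$. By strong connectivity, $V^*$ equals a constant $\lambda\in(0,1)$ on the states of $C$, and $Q^*=\lambda$ on $C$.

Every successor of a pair in $C$ has a pair in $C$, so $\min_{x\in C}Q_t(x)$ never decreases. It suffices to show that this minimum exceeds $\lambda$ at some time with positive probability.

Define a kernel $P'$ as follows. If $Q^*(x)>0$, let $P'(\cdot\mid x)$ be $P(\cdot\mid x)$ conditioned on $\{V^*>0\}$. Otherwise leave the row unchanged. Under $P'$, a policy that follows shortest paths to $G$ stays in the finite set $\{V^*>0\}$ and reaches $G$ almost surely. So every pair of $C$ has value $1$ under $P'$. These pairs remain reachable from $i_0$, because any path to $C$ lies in $\{V^*>0\}$.

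Apply Property 2 to the reachable part of the new MDP. It gives $Q_t\to1$ on $C$ almost surely under $P'$. Hence some finite history of positive $P'$-probability ends with $\min_CQ_t>\lambda$. That history also has positive probability under $P$. ∎

**Proof of Lemma 2.** Let $p=\alpha/8$. Action *wait* stays at the state surely. Action *try* reaches a target with probability $p$, reaches a sink with probability $p$, and otherwise stays. Both actions have value $\frac12$.

Each cycle updates *wait* and then *try*. Let $h_n$ and $z_n$ be their entries after $n$ cycles, and let $d_n=z_n-h_n=d_n^+-d_n^-$. The first update gives $h_{n+1}=h_n+\alpha d_n^+$ and leaves the maximum of the two entries unchanged. Therefore
$$d_{n+1}=\begin{cases}(1-\alpha)d_n&\text{if the second sample stays,}\\(1-\alpha)d_n^+-d_n^-+\alpha(1-z_n)&\text{if it reaches the target,}\\(1-\alpha)d_n^+-d_n^--\alpha z_n&\text{if it reaches the sink.}\end{cases}$$
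Since $z_n+d_n^-\le1$, we have $d_{n+1}^-\le(1-\alpha)d_n^-$ in the first two cases, and $d_{n+1}^-\le(1-\alpha)d_n^-+\alpha$ in the third. By induction, $\mathbb Ed_n^-\le p$.

Using $d_{n+1}^+\ge d_{n+1}$ in the second case and $d_{n+1}^+\ge0$ in the third,
$$\begin{aligned}\mathbb Ed_{n+1}^+&\ge(1-p)(1-\alpha)\,\mathbb Ed_n^++p\big(\alpha(1-\mathbb Ez_n)-p\big)\\&\ge\Big(1-\frac{9\alpha}8\Big)\mathbb Ed_n^++\frac{\alpha^2}8\Big(\frac78-\mathbb Ez_n\Big).\end{aligned}$$
Whenever $\mathbb Ez_n\le\frac34$, the expectation of $d_n^++\frac98h_n$ thus grows by at least $\alpha^2/64$ in the next cycle. This quantity starts at $0$ and is at most $\frac98\max\{h_n,z_n\}\le\frac98$. So $\mathbb Ez_n>\frac34$ for some $n\le72/\alpha^2$. ∎

## B Reachability Games

In a *concurrent game*, an opponent chooses an action $o$ at the same time as the learner chooses $a$. We take the state set to be countable and the action sets at each state to be finite. Table entries are now indexed by triples $x=(s,a,o)$. Write $\operatorname{val}_sF$ for the value of the matrix game $F(s,\cdot,\cdot)$. This map is monotone, continuous and positively homogeneous, and it commutes with adding constants.

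Let $V^*$ be the least function $v:\mathcal S\to[0,1]$ with $v=1$ on $G$ and $v(s)\ge\operatorname{val}_sPv$ at non-terminal states. By the Knaster–Tarski theorem it exists, satisfies equality, and vanishes on the other terminal states. Put $Q^*=PV^*$.

Let $V^\pi$ be the reachability probability that a strategy $\pi$ guarantees against all opponents. An opponent who plays an optimal mixture for $Q^*(s,\cdot,\cdot)$ makes $V^*$ a supermartingale, so $V^\pi\le V^*$. For a stationary mixed strategy, conditioning on the first step gives
$$V^\pi(s)=\min_o\sum_a\pi(a\mid s)\,PV^\pi(s,a,o).\tag{10}$$

We adapt Line 4 as in minimax Q-learning (Littman 1994). The plain version sets $V_{t+1}(s_t)=\operatorname{val}_{s_t}Q_{t+1}$. The certified version uses $B_t=\operatorname{val}_{s_t}\big(Q_{t+1}-R_tc_{t+1}^{1/6}\big)$ and, on a raise, records an optimal mixture of the learner for that matrix.

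**Theorem 5.** *Theorems 1, 2 and 3 hold for these games, except for the claim of eventual exact optimality in the finite case.*

*Proof.* Lemma 1, Property 4, and the relations (2), (4) and (9) are unchanged. Three steps need attention.

For Property 3, we need $\operatorname{val}_su\le U(s)$ in place of the first inequality of (3). Let $\nu$ be an optimal mixture of the opponent for $Q^*(s,\cdot,\cdot)$. By convexity, for every $a$,
$$\psi\Big(\sum_o\nu(o)u(s,a,o)\Big)\le\sum_o\nu(o)Q^*(s,a,o)\le V^*(s)=\psi(U(s)).$$
This proves the claim. Hence $Q_t\le R_tu+M_t$ implies $\operatorname{val}_sQ_t\le R_tU(s)+M_t$, and the induction goes through.

For Property 2, inequality (8) becomes $V_t(s)\ge\operatorname{val}_s\big(Q_t-R_tc_t^{1/6}\big)$. It holds initially and after every update at $s$, and it persists in between. The matrix is finite, so $v(s)\ge\operatorname{val}_sq\ge\operatorname{val}_sPv$. Minimality gives $v\ge V^*$.

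For Theorem 3, choose $s$ and $\tau$ as before, and let $o$ attain the minimum in (10) for $\pi_t$. The recorded mixture guarantees $B_\tau$ against $o$. So (9) gives
$$\Delta(s)\le\sum_a\pi_t(a\mid s)\,P\big(V_\tau-R_tV^{\pi_t}\big)(s,a,o).$$
As before, some successor is a maximizer whose last raise came earlier, which is a contradiction. ∎
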